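\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\qn}[1]{\|#1\|_{\mathcal{Q}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Homogenization for $\ell_2$-Adversarial Training\\ in High Dimensions}
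\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Sabelli's homogenization theorem for $\ell_2$-adversarial training of single-index models on Gaussian mixtures. The theorem says that statistics of streaming stochastic gradient descent (SGD), and of an associated diffusion, stay within $O(d^{-\varepsilon})$ of a deterministic curve for every $\varepsilon<\frac12$. Earlier proofs of such results encode the dynamics in resolvents and control them on a net of a complex contour. We instead bound the $L^p$ error of a single quadratic statistic and then take the worst case over all quadratics. This quantity satisfies a closed Gr\"onwall inequality, so one Taylor expansion and Burkholder's inequality suffice. The class covariances need not commute. We also show by counterexample that the printed statement needs two conventions that its original proof uses, one on the learning rate and one at the boundary of the admissible set. Our statement accounts for both explicitly.
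\end{abstract}

\section{Introduction}
Adversarial training fits a model to worst-case perturbations of its inputs \cite{goodfellow,madry}. For a single-index model and perturbations in a Euclidean ball of radius $\delta$, the objective is
\begin{equation}\label{eq:risk}
\mathcal{R}^{\adv}_\lambda(x)=\mathcal{R}^{\adv}(x)+\frac\lambda2\|x\|^2,\qquad
\mathcal{R}^{\adv}(x)=\E\Big[\max_{|s|\le1}f_I\big(x^\top a+\delta s\|x\|,\,X^{\star\top}a,\,\epsilon\big)\Big].
\end{equation}
Here $a\in\R^d$ is a sample from class $I$ of a Gaussian mixture, $X^\star$ is a ground truth and $\epsilon$ is label noise. Sabelli \cite[Theorem 3.4]{sabelli} describes the first $O(d)$ steps of streaming SGD on \eqref{eq:risk}. Along both SGD and a diffusion called adversarial homogenized SGD (AdvHSGD), statistics such as the risk concentrate around a curve computed from a system of ODEs.

The difficulty is that no fixed finite list of statistics evolves autonomously. For a covariance $K$, the drift of $x^\top Kx$ involves $x^\top K^2x$, whose drift involves $x^\top K^3x$, and so on. The set of \emph{all} quadratics is closed under the dynamics, but its members do not concentrate simultaneously, since a quadratic can be chosen to align with the realized noise. The proof in \cite{sabelli}, following \cite{cwp,cwpps,cws}, therefore builds from resolvents a family that is large enough to be closed and small enough for a union bound.

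Our observation is that simultaneous concentration is never needed. Let $Y_t$ be either process, and let $\pi_t(q)$ be the deterministic prediction for $q(Y_t)$. After localization, Gr\"onwall's inequality applies directly to
\begin{equation}\label{eq:idea}
\sup_{q\text{ quadratic},\ \qn{q}\le1}\ \Big\|\sup_{s\le t}|q(Y_s)-\pi_s(q)|\Big\|_{L^p}.
\end{equation}
The supremum over $q$ is outside the expectation, so the size of the family plays no role.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove the homogenization theorem (Theorem~\ref{thm:main}) for the full class of losses, data and statistics in \cite{sabelli}, and for every $\varepsilon<\frac12$. The proof is Section~\ref{sec:proof}. It replaces Section~7 and Appendices A.2--A.5 of \cite{sabelli}, and uses no resolvents, contour integrals, nets, truncation, Gaussian conditioning or Hanson--Wright inequality.
\item The argument does not use the hypothesis $K_1K_2=K_2K_1$ of \cite{sabelli,cws}. It applies to arbitrary bounded quadratic statistics, and for regular learning rates it gives the rate $d^{-1/2}$ in every $L^p$ (Proposition~\ref{prop:stability}).
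\item Read literally, \cite[Theorem 3.4]{sabelli} fails for some continuous learning rates, and also when the deterministic curve passes very close to the boundary of the admissible set. Remark~\ref{rem:compare} explains how our statement handles these two points, and Appendix~\ref{app:examples} gives the counterexamples.
\end{itemize}

\paragraph{Notation.} The Euclidean and Frobenius norms are $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$ for a random scalar or vector. A \emph{quadratic} is a function $q(x)=x^\top Ax+u^\top x+c$ on $\R^d$ with $A$ symmetric, and its norm is
\[
\qn{q}=\|A\|_\op+\|u\|+|c|.
\]
A map $F$ is \emph{pseudo-Lipschitz} if $\|F(y)-F(z)\|\le L\|y-z\|(1+\|y\|^\alpha+\|z\|^\alpha)$ for some $L,\alpha\ge0$. An event has \emph{overwhelming probability} if its complement has probability $O(d^{-k})$ for every $k$. Constants $C,\kappa\ge1$ may change from line to line. They depend only on the parameters $T,M$ below and on the fixed data in the assumptions, and never on $d$, $p$ or $q$.

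\section{Related Work}
\paragraph{Adversarial training.} The min-max formulation goes back to \cite{goodfellow,madry}. Exact high-dimensional asymptotics for the adversarially trained linear estimator appear in \cite{jsh}. The model, the limiting ODEs, AdvHSGD and the theorem reproved here are due to Sabelli \cite{sabelli}. That paper also studies stepsizes and the long-time behaviour of least squares, which we do not revisit.

\paragraph{Deterministic dynamics of SGD in high dimensions.} For isotropic data, finitely many statistics close the dynamics \cite{saad,bgj}. Homogenized SGD for general covariance was developed in \cite{ppap}. The closest precursor of our argument, and the shortest earlier proof of this kind that we know, is that of Collins-Woodfin and Paquette \cite{cwp} for non-adversarial least squares. We take from it the use of general quadratics, their norm, and the Doob decomposition. It closes its estimates with a net of resolvent statistics. The resolvent method was extended to multi-index models in \cite{cwpps}, to mixtures with commuting covariances in \cite{cws}, to adversarial training in \cite{sabelli}, and to diagonal linear networks in \cite{gpfd}. Some of these works cover settings that we do not, such as non-Gaussian data or a growing number of classes.

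\paragraph{Origins of the method.} Combining a martingale bound with Gr\"onwall's inequality is classical \cite{ek}. Freezing the coefficients along the limiting solution is standard for McKean--Vlasov equations \cite{sznitman}. Placing the supremum over test functions outside the expectation is a familiar device for particle filters; see Rebeschini and van Handel \cite[Section 1.1]{rvh}. What we add is that this device, applied to quadratics in the norm $\qn{\cdot}$, removes the closure problem for SGD.

\subsection{Model Set-up}
We work under the hypotheses of \cite{sabelli}, without commutativity. The numbers $\delta,\lambda,\eta\ge0$, the set $\cU$ and the functions $f_i,h_i,\mathcal{I}_i$ below do not depend on $d$.

\begin{assumption}[Data and loss]\label{as:data}
The class $I$ equals $i\in\{1,2\}$ with probability $p_i$. Given $I=i$, we have $a\sim\mathcal{N}(\mu_i,K_i)$. The noise $\epsilon\sim\mathcal{N}(0,\eta^2)$ is independent of $(a,I)$. The norms $\|K_i\|_\op$, $\|\mu_i\|$, $\|X^\star\|$ and $\|X_0\|$ are bounded uniformly in $d$, where $X_0$ is the deterministic initialization. Each $f_i:\R^3\to\R$ is pseudo-Lipschitz.
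\end{assumption}

Hard labels correspond to $X^\star=0$. Let $s$ be a measurably chosen maximizer in \eqref{eq:risk}, and let $f_i'$ be the derivative in the first variable. The stochastic gradient, given by Danskin's formula, is
\begin{equation}\label{eq:G}
G(x)=\psi a+w,\qquad \psi=f_I'\big(x^\top a+\delta s\|x\|,\,X^{\star\top}a,\,\epsilon\big),\qquad w=\delta s\psi\frac{x}{\|x\|}+\lambda x.
\end{equation}
We have $|f_i'(y)|\le L(1+2\|y\|^\alpha)$ wherever the derivative exists. We fix a version that obeys this bound everywhere, and read $x/\|x\|$ as $0$ at $x=0$.

The risk depends on $x$ through $\theta(x)=(\widehat B_1(x),\widehat B_2(x))$, where
\[
\widehat B_i(x)=\begin{bmatrix}
x^\top K_ix & x^\top K_iX^\star & x^\top\mu_i & 0\\
x^\top K_iX^\star & X^{\star\top}K_iX^\star & X^{\star\top}\mu_i & 0\\
x^\top\mu_i & X^{\star\top}\mu_i & \|\mu_i\|^2 & 0\\
0&0&0&\|x\|^2
\end{bmatrix}.
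\]
Each of the $32$ entries $\theta_\ell$ of $\theta$ is a quadratic with $\qn{\theta_\ell}\le C$.

\begin{assumption}[Risk and Fisher functions]\label{as:risk}
There is an open set $\cU\subset\R^{4\times4}$ such that $X_0$ lies in $\cD=\{x:\theta(x)\in\cU\times\cU\}$. There are functions $h_i\in C^1(\cU)$ and $\mathcal{I}_i:\cU\to[0,\infty)$, with $\nabla h_i$ and $\mathcal{I}_i$ pseudo-Lipschitz on $\cU$, such that for $x\in\cD$
\[
\mathcal{R}^{\adv}(x)=\sum_{i=1}^2p_ih_i(\widehat B_i(x)),\qquad
\E\,G(x)=\nabla\mathcal{R}^{\adv}_\lambda(x),\qquad
\E[\psi^2\mid I=i]=\mathcal{I}_i(\widehat B_i(x)).
\]
\end{assumption}

As in \cite{sabelli}, $h_i$ is written symmetrically, so that $\partial_{jk}h_i=\partial_{kj}h_i$ at symmetric matrices. Put $S_i=K_i+\mu_i\mu_i^\top$. For $B=(B_1,B_2)\in\cU\times\cU$ define
\begin{equation}\label{eq:coef}
\begin{gathered}
H_B=\lambda\Id+2\sum_{i}p_i\big(\partial_{11}h_i(B_i)K_i+\partial_{44}h_i(B_i)\Id\big),\\
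b_B=2\sum_{i}p_i\big(\partial_{12}h_i(B_i)K_iX^\star+\partial_{13}h_i(B_i)\mu_i\big),\qquad
\Sigma_B=\sum_{i}p_i\mathcal{I}_i(B_i)S_i.
\end{gathered}
\end{equation}
The chain rule shows that the mean gradient is affine in $x$ once $\theta(x)$ is fixed:
\begin{equation}\label{eq:grad}
\E\,G(x)=\nabla\mathcal{R}^{\adv}_\lambda(x)=H_{\theta(x)}x+b_{\theta(x)},\qquad x\in\cD.
\end{equation}

\subsection{Algorithmic Set-up}
Streaming SGD is the recursion
\[
X_{k+1}=X_k-\frac{\gamma(k/d)}{d}\,G_{k+1}(X_k),
\]
where $G_1,G_2,\dots$ are computed from independent copies of $(a,I,\epsilon)$. Fix a horizon $T>0$. The discretization error of the schedule is
\[
\Delta_d=\int_0^T\big|\gamma(\lfloor td\rfloor/d)-\gamma(t)\big|\dif t.
\]
\begin{assumption}[Learning rate]\label{as:lr}
The schedule $\gamma:[0,\infty)\to[0,\bar\gamma]$ is measurable and may depend on $d$. The bound $\bar\gamma$ is fixed, and $\Delta_d\to0$.
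\end{assumption}
This covers every fixed bounded continuous schedule, which is the hypothesis of \cite{sabelli}. A fixed schedule that is $\frac12$-H\"older or of bounded variation has $\Delta_d=O(d^{-1/2})$. For arbitrary bounded stepsizes $\gamma_k$, the convention $\gamma(t)=\gamma_{\lfloor td\rfloor}$ of \cite{cws} gives $\Delta_d=0$.

\section{Deterministic Dynamics and the Main Result}
We describe the limit by a mean $m_t\in\R^d$ and a covariance $V_t\in\R^{d\times d}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Moment equations.} For a quadratic $q$ with matrix $A$, set $\pi_t(q)=q(m_t)+\Tr(AV_t)$. Set $\sB(t)=\pi_t(\theta)$, entry by entry. Starting from $m_0=X_0$ and $V_0=0$, let
\begin{equation}\label{eq:ode}
\dot m_t=-\gamma(t)\big(H_{\sB(t)}m_t+b_{\sB(t)}\big),\qquad
\dot V_t=-\gamma(t)\big(H_{\sB(t)}V_t+V_tH_{\sB(t)}\big)+\frac{\gamma(t)^2}{d}\Sigma_{\sB(t)}.
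\end{equation}
\end{minipage}}
\end{center}

The right side is locally Lipschitz in $(m,V)$ while $\sB\in\cU\times\cU$, so there is a unique maximal absolutely continuous solution. Since $\Sigma_B\succeq0$, variation of constants gives $V_t\succeq0$. Thus $\pi_t$ is expectation under $\mathcal{N}(m_t,V_t)$, and $\pi_t(\|x\|^2)=\|m_t\|^2+\Tr V_t$ bounds the whole state. In particular, for $M>\|X_0\|^2$, the solution exists up to
\[
\Theta_M=\text{the first time that $\sB(t)$ exits $\cU\times\cU$ or that $\pi_t(\|x\|^2)\ge M$}.
\]
(For smaller $M$ we have $\Theta_M=0$ and there is nothing to prove.) Let $\cT=[0,T\wedge\Theta_M]$, with the right endpoint removed if $\sB$ is outside $\cU\times\cU$ at that time.

When $K_1$ and $K_2$ commute, writing \eqref{eq:ode} in their common eigenbasis gives the coupled ODEs of \cite{sabelli}, and the stopping time used there is at most $\Theta_M$. Appendix~\ref{app:ode} checks this.

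\subsection{Adversarial Homogenized SGD}
Let $W$ be a standard Brownian motion in $\R^d$. AdvHSGD is any continuous solution, up to exit from $\cD$ or explosion, of
\begin{equation}\label{eq:sde}
\dif\sX_t=-\gamma(t)\nabla\mathcal{R}^{\adv}_\lambda(\sX_t)\dif t+\gamma(t)\sqrt{\Sigma_{\theta(\sX_t)}/d}\;\dif W_t,\qquad \sX_0=X_0.
\end{equation}
Its generator, with $\theta$ frozen at the value $B$, acts on $q(x)=x^\top Ax+u^\top x+c$ by
\begin{equation}\label{eq:gen}
\cL_{t,B}\,q(x)=-\gamma(t)\,\langle H_Bx+b_B,\,2Ax+u\rangle+\frac{\gamma(t)^2}{d}\Tr(\Sigma_BA).
\end{equation}
This is again a quadratic, with matrix $-\gamma(t)(H_BA+AH_B)$. Differentiating $q(m_t)+\Tr(AV_t)$ using \eqref{eq:ode} therefore gives
\begin{equation}\label{eq:weak}
\pi_t(q)=q(X_0)+\int_0^t\pi_s\big(\cL_{s,\sB(s)}\,q\big)\dif s.
\end{equation}

\subsection{Concentration of General Statistics}
\begin{assumption}[Statistic]\label{as:stat}
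We have $\varphi=g\circ Q$, where $Q$ is a list of a fixed number of quadratics whose norms are bounded uniformly in $d$. The fixed function $g$ is pseudo-Lipschitz on a set containing $Q(\cD)$ and the points $\pi_t(Q)$, $t\in\cT$.
\end{assumption}
The deterministic equivalent of $\varphi$ is $\phi(t)=g(\pi_t(Q))$. In \cite[Assumption 9]{sabelli}, the entries of $Q$ are $\|x\|^2$, $y^\top P(K_1,K_2)z$, $y^\top\mu_i$ and $\mu_i^\top\mu_j$. There $P$ is a fixed polynomial, $y,z\in\{x,X^\star,X^{\star,\adv}\}$, and $X^{\star,\adv}$ is a minimizer of $\mathcal{R}^{\adv}$ assumed to have bounded norm. All of these are quadratics of bounded norm. The condition at $\pi_t(Q)$ is implicit in \cite{sabelli}, whose proof applies the pseudo-Lipschitz bound at that point.

From now on $Y_t$ denotes either $X_{\lfloor td\rfloor}$ or $\sX_t$, and $\sigma=\inf\{t:Y_t\notin\cD\}$.

\begin{theorem}\label{thm:main}
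Let Assumptions \ref{as:data}--\ref{as:stat} hold, and fix $T$, $M$ and $\varepsilon\in(0,\frac12)$. There is a constant $C$ such that, with $r_d=C(d^{-\varepsilon}+\Delta_d)$, both processes satisfy the following with overwhelming probability.
\begin{enumerate}
\item[(a)] $|\varphi(Y_t)-\phi(t)|\le r_d$ for all $t\in\cT$ with $t<\sigma$.
\item[(b)] If $\sigma\in\cT$, then $\sB(\sigma)$ is within distance $r_d$ of the complement of $\cU\times\cU$.
\end{enumerate}
In particular, if $\sB$ stays at distance more than $r_d$ from that complement on $[0,T\wedge\Theta_M]$, then with overwhelming probability
\begin{equation}\label{eq:main}
\sup_{0\le t\le T\wedge\Theta_M}\Big(|\varphi(\sX_t)-\varphi(X_{\lfloor td\rfloor})|+|\varphi(\sX_t)-\phi(t)|\Big)\le3C(d^{-\varepsilon}+\Delta_d).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
Theorem 3.4 of \cite{sabelli} asserts \eqref{eq:main} with no term $\Delta_d$ and no distance from the boundary. Neither can be dropped.

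First, the proof in \cite[Section 7.2]{sabelli} identifies $\gamma(\lfloor td\rfloor/d)$ with $\gamma(t)$, which amounts to $\Delta_d=0$. Under that convention, and for the H\"older and bounded-variation schedules above, our bound is the claimed $O(d^{-\varepsilon})$. For a merely continuous schedule the error can be of order $1/\log d$ (Appendix~\ref{app:schedule}).

Second, nothing is assumed about the regularity of the drift or of $g$ once a process has left $\cD$. The removal of the random stopping time in \cite[Section 7.3]{sabelli} assumes a fixed positive distance from the boundary, as does \cite[Theorem 1.2]{cwpps}. Part (a) needs no such distance, and \eqref{eq:main} needs only the vanishing distance $r_d$. If neither a distance nor the stop at $\sigma$ is imposed, the error can be of order one, even for linear $\varphi$ (Appendix~\ref{app:boundary}). The issue does not arise if $\cU$ is the whole space. It also does not arise if the assumptions hold on a neighbourhood of $\cU$ of fixed width, since the theorem can then be applied to that neighbourhood.
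\end{remark}

\section{SGD and AdvHSGD Approximately Solve the Moment Equations}\label{sec:proof}
\paragraph{Outline of the section.} Section~\ref{sec:doob} shows that, for each fixed quadratic, both processes satisfy the analogue of \eqref{eq:weak} up to a small residual. Section~\ref{sec:stab} applies Gr\"onwall's inequality to \eqref{eq:idea}. Section~\ref{sec:end} deduces Theorem~\ref{thm:main}.

\medskip
We localize with the stopping time
\[
\tau=\sigma\wedge\inf\{t:\|Y_t\|^2\ge M+1\}.
\]
The points $\theta(Y_t)$ for $t<\tau$, and $\sB(t)$ for $t\in\cT$, lie in a fixed bounded subset of $\cU\times\cU$. On this subset the coefficients \eqref{eq:coef} are bounded and Lipschitz in $B$, uniformly in $d$, with matrices measured in operator norm. Since $|\Tr(\Sigma A)|\le d\|\Sigma\|_\op\|A\|_\op$, formula \eqref{eq:gen} gives, for $B,B'$ in this subset and $\qn{q}\le1$,
\begin{equation}\label{eq:Lbounds}
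\qn{\cL_{t,B}\,q}\le C,\qquad
\qn{\cL_{t,B}\,q-\cL_{t',B'}\,q}\le C\big(\|B-B'\|+|\gamma(t)-\gamma(t')|\big).
\end{equation}
Also $|q(Y_t)|$ and $\|\nabla q(Y_t)\|$ are at most $C\qn{q}$ for $t<\tau$, and $|\pi_t(q)|\le C\qn{q}$ for $t\in\cT$.

We use Burkholder's inequality in its maximal form \cite{burkholder}, \cite[Chapter IV, \S4]{ry}. For $p\ge2$ and a discrete-time or continuous martingale $\mathcal{M}$ started at $0$, it states that $\|\sup_t|\mathcal{M}_t|\|_p\le Cp\,\|[\mathcal{M}]_\infty^{1/2}\|_p$, where $[\mathcal{M}]$ is the quadratic variation and $C$ is absolute. For martingale differences $Z_k$, the triangle inequality in $L^{p/2}$ then gives
\begin{equation}\label{eq:burk}
\Big\|\max_n\Big|\sum_{k<n}Z_k\Big|\Big\|_p\le Cp\Big(\sum_k\|Z_k\|_p^2\Big)^{1/2}.
\end{equation}

\subsection{The Doob Decomposition}\label{sec:doob}
Define the residual
\begin{equation}\label{eq:res}
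R_t(q)=q(Y_t)-q(X_0)-\int_0^t\big(\cL_{s,\theta(Y_s)}\,q\big)(Y_s)\dif s,\qquad t\le\tau.
\end{equation}

\begin{lemma}[Small residual]\label{lem:res}
For both processes, all $p\ge2$ and every deterministic quadratic with $\qn{q}\le1$,
\[
\Big\|\sup_{t\le T\wedge\tau}|R_t(q)|\Big\|_p\le C\big(p^\kappa d^{-1/2}+\Delta_d\big).
\]
\end{lemma}

\begin{proof}
\emph{AdvHSGD.} By It\^o's formula, $R_{t\wedge\tau}(q)$ is a continuous martingale. Its quadratic variation at time $T$ is
\[
\frac1d\int_0^{T\wedge\tau}\gamma(s)^2\,\nabla q(\sX_s)^\top\Sigma_{\theta(\sX_s)}\nabla q(\sX_s)\dif s\le\frac Cd.
\]
Burkholder's inequality gives the claim.

\emph{One step of SGD.} Write $\lesssim$ for an inequality that holds for all $p\ge2$ up to a factor $Cp^\kappa$. Fix $x\in\cD$ with $\|x\|^2\le M+1$. Let $\gamma=\gamma(k/d)$, and let $G=\psi a+w$ be as in \eqref{eq:G}. Expanding the quadratic gives the exact identity
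\[
q\Big(x-\frac\gamma dG\Big)-q(x)=\frac{\xi+\zeta}{d},
\]
where
\begin{align*}
\xi&=-\gamma\langle\nabla q(x),G\rangle+\frac{\gamma^2}{d}\psi^2\Tr(S_IA),\\
\zeta&=\frac{\gamma^2}{d}\Big(\psi^2\big(a^\top Aa-\Tr(S_IA)\big)+2\psi\,a^\top Aw+w^\top Aw\Big).
\end{align*}
We claim that
\begin{equation}\label{eq:step}
\E\,\xi=\big(\cL_{k/d,\theta(x)}\,q\big)(x),\qquad\|\xi\|_p\lesssim1,\qquad\|\zeta\|_p\lesssim d^{-1/2}.
\end{equation}
The identity follows from \eqref{eq:grad} and $\E[\psi^2S_I]=\Sigma_{\theta(x)}$.

For a deterministic vector $y$, the variable $y^\top a$ is Gaussian given $I$, so $\|y^\top a\|_p\lesssim\|y\|$. Summing squares over coordinates gives $\|a\|_p\lesssim\sqrt d$. Since $|s|\le1$ and $f_i'$ has polynomial growth, we also have $\|\psi\|_p\lesssim1$ and $\|w\|_p\lesssim1$. H\"older's inequality now gives $\|\xi\|_p\lesssim1$.

Given $I=i$, write $a=\mu_i+K_i^{1/2}v$ with $v$ standard Gaussian. In an orthonormal eigenbasis of $K_i^{1/2}AK_i^{1/2}$, whose eigenvalues satisfy $|c_j|\le C$,
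\[
a^\top Aa-\Tr(S_iA)=\sum_{j=1}^dc_j(v_j^2-1)+2\mu_i^\top AK_i^{1/2}v.
\]
The sum has independent centered terms, so its $L^p$ norm is $\lesssim\sqrt d$ by \eqref{eq:burk}. The last term is a centered Gaussian of bounded variance. H\"older's inequality, which needs no independence between $\psi$ and $a$, gives $\|\zeta\|_p\lesssim d^{-1}(\sqrt d+\sqrt d+1)$. This proves \eqref{eq:step}.

\emph{Summing the steps.} Let $\mathcal{F}_k$ be generated by the first $k$ samples. On the $\mathcal{F}_k$-measurable event $\{k<\tau d\}$, let $\xi_k,\zeta_k$ be the variables above for $x=X_k$ and the $(k+1)$st sample. Off this event, set them to zero. Then \eqref{eq:step} applies conditionally on $\mathcal{F}_k$. For $t\le T\wedge\tau$ and $n=\lfloor td\rfloor$,
\begin{align*}
R_t(q)={}&\frac1d\sum_{k<n}\big(\xi_k-\E[\xi_k\mid\mathcal{F}_k]\big)+\frac1d\sum_{k<n}\zeta_k\\
&+\bigg[\frac1d\sum_{k<n}\big(\cL_{k/d,\theta(X_k)}\,q\big)(X_k)-\int_0^t\big(\cL_{s,\theta(Y_s)}\,q\big)(Y_s)\dif s\bigg].
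\end{align*}
Take the supremum over $t$ and then the $L^p$ norm. The first term is $\lesssim d^{-1/2}$ by \eqref{eq:burk}, and the second is $\lesssim d^{-1/2}$ by the triangle inequality. Since $Y_s=X_k$ on $[k/d,(k+1)/d)$, the bounds \eqref{eq:Lbounds} show that the bracket is at most $C(\Delta_d+1/d)$ in absolute value.
\end{proof}

\subsection{Stability}\label{sec:stab}
Let $\cE_t(q)=q(Y_t)-\pi_t(q)$. This error is linear in $q$.

\begin{proposition}[Stability]\label{prop:stability}
For both processes, all $p\ge2$ and every deterministic quadratic $q$,
\[
\Big\|\sup_{t\in\cT,\ t\le\tau}|\cE_t(q)|\Big\|_p\le C\big(p^\kappa d^{-1/2}+\Delta_d\big)\qn{q}.
\]
\end{proposition}

\begin{proof}
For $t\in\cT$, define the nondecreasing function
\[
F(t)=\sup_{\qn{q}\le1}\Big\|\sup_{s\le t\wedge\tau}|\cE_s(q)|\Big\|_p.
\]
Fix $q$ with $\qn{q}\le1$, and put $q_s=\cL_{s,\sB(s)}\,q$. Subtracting \eqref{eq:weak} from \eqref{eq:res} gives, for $t\in\cT$ with $t\le\tau$,
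\[
\cE_t(q)=R_t(q)+\int_0^t\cE_s(q_s)\dif s+\int_0^t\big(\cL_{s,\theta(Y_s)}\,q-\cL_{s,\sB(s)}\,q\big)(Y_s)\dif s.
\]
By \eqref{eq:Lbounds}, the last integrand has absolute value at most $C\|\theta(Y_s)-\sB(s)\|\le C\sum_\ell|\cE_s(\theta_\ell)|$. Hence, for every $t\in\cT$,
\[
\sup_{s\le t\wedge\tau}|\cE_s(q)|\le\sup_{s\le T\wedge\tau}|R_s(q)|+\int_0^t\mathbf{1}_{\{s<\tau\}}\Big(|\cE_s(q_s)|+C\sum_\ell|\cE_s(\theta_\ell)|\Big)\dif s.
\]
The integrand is bounded by a constant, so $F$ is bounded by Lemma~\ref{lem:res}. Moreover, $q_s$ and the $\theta_\ell$ are \emph{deterministic} quadratics of norm at most $C$. By the definition of $F$, the integrand therefore has $L^p$ norm at most $CF(s)$. Apply Minkowski's integral inequality and Lemma~\ref{lem:res}, and take the supremum over $q$:
\[
F(t)\le C\big(p^\kappa d^{-1/2}+\Delta_d\big)+C\int_0^tF(s)\dif s.
\]
Gr\"onwall's inequality gives $F(t)\le Ce^{CT}(p^\kappa d^{-1/2}+\Delta_d)$ on $\cT$. The claim follows, by monotone convergence if $\cT$ is half-open.
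\end{proof}

\subsection{Removing the Stopping Time}\label{sec:end}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=d^{(1/2-\varepsilon)/\kappa}$ in Proposition~\ref{prop:stability}. Then $p^\kappa d^{-1/2}=d^{-\varepsilon}$, and $p\ge2$ for large $d$. Markov's inequality gives $\mathbb{P}(|Z|>e\|Z\|_p)\le e^{-p}$. Apply this for the boundedly many quadratics $\|x\|^2$, $\theta_\ell$ and the entries of $Q$. With probability at least $1-Ce^{-p}$, which is overwhelming,
\begin{equation}\label{eq:good}
\big|\|Y_t\|^2-\pi_t(\|x\|^2)\big|+\|\theta(Y_t)-\sB(t)\|+\|Q(Y_t)-\pi_t(Q)\|\le C(d^{-\varepsilon}+\Delta_d)
\end{equation}
for all $t\in\cT$ with $t\le\tau$. We work on this event, with $d$ so large that the right side is less than $1$.

Suppose that $\tau\in\cT$. Then \eqref{eq:good} at $t=\tau$ gives $\|Y_\tau\|^2<M+1$, so $\tau=\sigma$. It follows that \eqref{eq:good} holds for all $t\in\cT$ with $t\le\sigma$, whether or not $\tau\in\cT$.

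For $t\in\cT$ with $t<\sigma$, the points $Q(Y_t)$ and $\pi_t(Q)$ have bounded norm and lie in the set where $g$ is pseudo-Lipschitz. So \eqref{eq:good} gives (a). If $\sigma\in\cT$, then $\theta(Y_\sigma)\notin\cU\times\cU$, and \eqref{eq:good} at $t=\sigma$ gives (b). Finally, under the distance hypothesis, $\cT=[0,T\wedge\Theta_M]$ and (b) excludes $\sigma\in\cT$ for both processes. Then \eqref{eq:main} follows from (a) and the triangle inequality.
\end{proof}

\appendix
\section{The Coupled ODEs in the Commuting Case}\label{app:ode}
We check that $\phi(t)$ is the curve in \cite{sabelli}. Suppose that $K_1$ and $K_2$ commute, and use coordinates in a common orthonormal eigenbasis, with eigenvalues $\lambda_j^{(i)}$. Then $H_{\sB(t)}$ is diagonal. Write $H_j$, $b_j$ and $\Sigma_{jj}$ for the entries of the coefficients \eqref{eq:coef} at $\sB(t)$. For a fixed vector $z$, put
\[
v_j(t)=\pi_t(x_j^2),\qquad y_j^z(t)=\pi_t(x_jz_j).
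\]
Taking $q=x_jz_j$ and $q=x_j^2$ in \eqref{eq:weak} gives
\begin{align*}
\dot y_j^z&=-\gamma\big(H_jy_j^z+b_jz_j\big),\\
\dot v_j&=-2\gamma\Big(H_jv_j+2\sum_ip_i\big(\lambda_j^{(i)}\,\partial_{12}h_i\;y_j^{X^\star}+\partial_{13}h_i\;y_j^{\mu_i}\big)\Big)+\frac{\gamma^2}{d}\Sigma_{jj}.
\end{align*}
Entry by entry, these are the system (26) of \cite{sabelli} and the equation for $\mathscr{U}_j$ in Section 3.1 of that paper, under the dictionary
\[
\mathscr{V}_{j,11}=v_j,\qquad \mathscr{V}_{j,12}=\mathscr{V}_{j,21}=y_j^{X^\star},\qquad \mathfrak{m}_{j,i,1}=y_j^{\mu_i},\qquad \mathscr{U}_j=y_j^{X^{\star,\adv}}.
\]
The remaining unknowns there are constant in time, and the initial values agree. By linearity, for any polynomial $P$,
\[
\pi_t\big(x^\top P(K_1,K_2)x\big)=\sum_jP\big(\lambda_j^{(1)},\lambda_j^{(2)}\big)v_j,\qquad
\pi_t\big(x^\top P(K_1,K_2)z\big)=\sum_jP\big(\lambda_j^{(1)},\lambda_j^{(2)}\big)y_j^z.
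\]
These are the sums by which \cite{sabelli} defines the arguments of $h_i$, $\mathcal{I}_i$ and $g$. That system is locally Lipschitz, so by uniqueness its solution is the one above on $[0,\Theta_M)$. Hence the two definitions of $\phi(t)$ agree.

The stopping rule in \cite[Theorem 3.4]{sabelli} adds nonnegative constants to $\pi_t(\|x\|^2)$, and uses an admissible set that projects into $\cU$. It therefore stops no later than $\Theta_M$.

\section{Analysis of Two Examples}\label{app:examples}
These examples justify Remark~\ref{rem:compare} and are not used in the proof. In both, the two classes are identical, with $K_i=0$, $\mu_i=e_1$ and $X^\star=0$. We take $T=1$ and $M$ large. By the triangle inequality, the left side of \eqref{eq:main} is at least $|\varphi(X_d)-\phi(1)|$ whenever $\Theta_M\ge1$.

\subsection{A Continuous Schedule with Logarithmic Error}\label{app:schedule}
Let $f_i=h_i=\mathcal{I}_i=0$, $\lambda=1$, $X_0=e_1$, $\cU=\{B_{44}>0\}$ and $\varphi(x)=\|x\|^2$. The schedule
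\[
\gamma(t)=2+\sum_{j\ge1}j^{-2}\cos(2\pi2^jt)
\]
is continuous, with values in $(0,4)$. We have $\phi(t)=\exp(-2\int_0^t\gamma)$, so $\phi(1)=e^{-4}$. Take $d=2^n\ge4$. The average of $\cos(2\pi2^jk/d)$ over $0\le k<d$ is $1$ if $j\ge n$ and $0$ otherwise. Thus $\frac1d\sum_{k<d}\gamma(k/d)\ge2+1/n$, and
\[
\varphi(X_d)=\prod_{k<d}\Big(1-\frac{\gamma(k/d)}{d}\Big)^2\le e^{-4-2/n}.
\]
The error is deterministic and at least a constant multiple of $1/\log d$. It is not $O(d^{-\varepsilon})$ for any $\varepsilon>0$.

\subsection{Escape through the Boundary}\label{app:boundary}
Let $\gamma\equiv1$, $\eta=1$, $\delta=\frac12$, $\lambda=\frac29$ and $\varphi(x)=x^\top e_1$. Define a pseudo-Lipschitz loss, independent of its second argument, by
\[
f(1;\epsilon)=0,\qquad
f'(r;\epsilon)=\begin{cases}-|\epsilon|,&r<1,\\-\min\{1,(3-r)_+\},&r\ge1.\end{cases}
\]
It is nonincreasing in $r$, so we take $s=-1$, and $f$ is evaluated at $r=x^\top e_1-\frac12\|x\|$. The vector $6e_1$ minimizes $\mathcal{R}^{\adv}$. Put $c=\E|\epsilon|=\sqrt{2/\pi}$ and
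\[
\rho(B)=\tfrac12(B_{13}+B_{31})-\tfrac12\sqrt{B_{44}\vee1}.
\]
Assumption~\ref{as:risk} holds on the open convex set $\cU=\{B_{44}>1,\ \rho(B)<1\}$, with $h=c(1-\rho)$ and $\mathcal{I}=\min\{1,(3-\rho)_+\}^2$. This formula for $\mathcal{I}$ is in fact valid at every $x$, and it is globally Lipschitz. Start at $X_0=(2-1/d)e_1\in\cD$, with $d$ large.

\emph{The deterministic curve.} Equation \eqref{eq:ode} gives $m_t=y(t)e_1$ and $V_t=v(t)e_1e_1^\top$, with $0\le v(t)\le t/d$. While $y\in[\frac32,2]$ and $t\le1$,
\[
\dot y=c-\frac{c\,y}{2\sqrt{y^2+v}}-\frac29y=\frac29\Big(\frac{9c}{4}-y\Big)+O(1/d),\qquad \frac{9c}{4}\approx1.795.
\]
Hence $y$ stays in $[\frac32,2-1/d]$, the curve $\sB$ stays in $\cU\times\cU$, and $\Theta_M>1$. Moreover $\phi(1)=y(1)\to\frac{9c}4+(2-\frac{9c}4)e^{-2/9}<1.97$.

\emph{SGD.} Consider the event $3<|\epsilon_1|<4$, whose probability is positive and independent of $d$. On it, $X_k=x_ke_1$, and the first step gives
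\[
x_1=x_0+\frac1d\Big(\frac{|\epsilon_1|}2-\frac29x_0\Big)\in\big(2,\tfrac94\big].
\]
On this interval $f'=-1$, so the later steps are $x_{k+1}=x_k+\frac{2}{9d}(\frac94-x_k)$, and they remain in $(2,\frac94]$. Therefore $\varphi(X_d)-\phi(1)>0.03$ with probability bounded away from zero.

\end{document}
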